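\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lin}{Lin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Narrow feature extractors can be informative over semisimple groups, but never over tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
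The residual energy of a scattering network over a finite group decays exponentially with depth, but for a fixed number of filters the known base tends to one as the group grows. We ask how many filters are needed for a base that does not deteriorate. If a compact group has at most $e^{\rho k}$ irreducible representations of dimension $\leq k$ for every $k$, then $O_\eps(1+\rho)$ filters achieve the base $1-\pi/4+\eps$ for all inputs, and the constant $1-\pi/4$ is optimal. An absolute number of filters thus serves all nonabelian finite simple groups, whereas abelian groups of order $n$ need $\Theta(\log n)$. For compact Lie groups we obtain a dichotomy. If the group is semisimple, finitely many filters give global exponential decay. Otherwise, every network with finitely many filters has arbitrarily slow decay.
\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) can only be run with finitely many layers and finitely many filters. Following \cite{getter2025}, we regard it as informative if the features computed in this way carry most of the energy of every input. For scattering CNNs over a finite group, the energy that has not yet been turned into features at depth $N$ decays like $\alpha^N$ for some base $\alpha<1$. Such a bound is useful at high resolution only if $\alpha$ stays away from $1$ as the group grows. It is affordable only if the number of filters, which we call the width, stays small. This paper asks when both can be had at once. The answer depends on the representation theory of the group: it is negative for periodic translations and positive for rotations of three-dimensional space.

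\subsection{Prior work}

Scattering over $\R^d$ and over compact Lie groups was introduced by Mallat \cite{mallat2012}. Over $\R^d$, the residual energy tends to zero for every Parseval filter bank with a low-pass channel \cite{getter2026}. For suitable wavelets the decay is exponential on regular inputs \cite{waldspurger2017}, but it is arbitrarily slow on generic ones \cite{fuhr2025}. Global exponential decay holds if the filters have uniformly bounded frequency supports \cite{czaja2019}. Depth and width are traded against each other for wavelet and Weyl--Heisenberg filters in \cite{wiatowski2017}.

Our starting point is the work of Getter \cite{getter2025}. Over a compact abelian group he obtains the base $1-1/S$ if each filter has at most $S$ frequencies. For a group of order $n$ with global averaging, this stays away from $1$ only if the width is proportional to $n$. For nonabelian finite groups he obtains the base $1-1/n$; see also \cite{arias2025}, where an admissibility condition is imposed on the filters.

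The problem turns out to be an equivariant form of the theorems of Kashin \cite{kashin1977} and Figiel, Lindenstrauss, and Milman \cite{flm1977} on Euclidean subspaces of $L^1$. For subspaces spanned by characters, such results are known with logarithmic losses \cite{gmpt2008}. The closest result to our main tool is due to Cherapanamjeri and Nelson \cite{cn2022}. For the group $\Z_2^m$ of order $n$, they show that $O(\eps^{-2}\log^5(n/\eps))$ real Gaussian filters give every input an approximately Gaussian distribution of responses. The two group parameters used below come from the theory of expanding Cayley graphs \cite{lw1993,mw2004}.

\subsection{Our contributions}

We prove that a random filter bank over a compact group $G$ makes all inputs look Gaussian simultaneously, once its width exceeds a constant multiple of the representation growth rate $\rho(G)$ (Theorem \ref{thm:gauss}). There is no logarithmic loss in the size of $G$, which is what allows a finite width over an infinite group. This yields the base $1-\pi/4+\eps$, which we show to be optimal (Theorem \ref{thm:base}). The same layer can be stably inverted up to a global phase (Corollary \ref{cor:phase}).

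In the other direction, we show that subgroups of small index with many linear characters are an obstruction for all filter banks. They force a large width if the base is to stay away from $1$ (Theorem \ref{thm:width}), and no bounded depth can make up for a bounded width (Theorem \ref{thm:depth}). Both proofs use Ramsey theory in the dual group.

Together, these results determine the order of the required width for finite simple, symmetric, and nilpotent groups (Corollary \ref{cor:finite}). They also give our main conclusion (Theorem \ref{thm:lie}): a compact Lie group carries a scattering CNN of finite width with a rate of decay common to all inputs if and only if its Lie algebra is semisimple.

\section{Information retention in scattering CNNs over compact groups}

\subsection{A model for equivariant feature extraction}

Throughout, $G$ is a nontrivial compact metrizable group, possibly finite, with its Haar probability measure. We write $\norm{\cdot}$ for $L^2$-norms, $\norm{\cdot}_1$ for $L^1$-norms, and $|\cdot|$ for Euclidean and Hilbert--Schmidt norms. Let $\widehat G$ be a complete set of inequivalent irreducible unitary representations $\tau$, with dimensions $d_\tau$. Every $f\in L^2(G)$ has an expansion
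\[
f=\sum_{\tau\in\widehat G}\sqrt{d_\tau}\,\tr\big(F_\tau\,\tau(\cdot)\big),\qquad \norm f^2=\sum_{\tau\in\widehat G}|F_\tau|^2 .
\]
Finite sums of this form are called trigonometric polynomials.

A \emph{filter} is a bounded operator on $L^2(G)$ that commutes with left translations. Equivalently, it multiplies the coefficients $F_\tau$ from the left by uniformly bounded matrices.\footnote{For finite $G$, these are exactly the convolutions $f\mapsto f*\psi$. For infinite $G$ we cannot insist on $\psi\in L^1(G)$, since by the Riemann--Lebesgue lemma finitely many such filters never satisfy \eqref{eq:parseval}.} Outputs are generated by the global average $Af:=\int_G f$. A \emph{filter bank of width $M$} is a family $\Psi=(T_1,\ldots,T_M)$ of filters with
\begin{equation}\label{eq:parseval}
\norm{Af}^2+\sum_{i=1}^M\norm{T_if}^2=\norm f^2,\qquad f\in L^2(G).
\end{equation}
Let $U[i]f:=|T_if|$. For a path $p=(i_1,\ldots,i_N)$ of length $|p|=N\geq0$, set $U[p]:=U[i_N]\cdots U[i_1]$ and $S[p]:=AU[p]$. By \eqref{eq:parseval}, the residual energy $W_N(f):=\sum_{|p|=N}\norm{U[p]f}^2$ satisfies
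\begin{equation}\label{eq:energy}
\sum_{|p|<N}|S[p]f|^2+W_N(f)=\norm f^2 .
\end{equation}
The \emph{base} $\alpha(\Psi)$ is the least $\alpha\geq0$ such that
\begin{equation}\label{eq:decay}
W_N(f)\leq\big(\norm f^2-\norm{Af}^2\big)\cdot\alpha^{N-1}
\end{equation}
for all $f\in L^2(G)$ and $N\in\N$. This is the form of the bounds in \cite{getter2025}. The case $N=2$ of \eqref{eq:decay}, applied to each $U[p]f$, implies all other cases. Hence
\begin{equation}\label{eq:base}
1-\alpha(\Psi)=\inf_{Af=0,\ \norm f=1}\ \sum_{i=1}^M\norm{T_if}_1^2 .
\end{equation}
We denote by $\alpha(G,M)$ the infimum of $\alpha(\Psi)$ over all filter banks of width $M$.

\subsection{Random filter banks}

Define the representation growth rate of $G$ by
\[
\rho(G):=\inf\Big\{t\geq1:\sum_{\tau\in\widehat G}e^{-td_\tau}\leq1\Big\}\in[1,\infty].
\]
If $R_k$ is the number of $\tau$ with $d_\tau\leq k$, then $\rho(G)$ differs from $\sup_k k^{-1}\log R_k$ by at most $1$. For example, $\rho(\mathrm{SO}(3))=1$, and $\rho(G)=\log\#G$ if $G$ is abelian of order at least $3$.

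A standard Gaussian vector in $\C^D$ has density proportional to $e^{-|z|^2}$. For $\tau\in\widehat G$, let $\Gamma_\tau$ be independent $Md_\tau\times d_\tau$ standard Gaussian matrices. Cut the isometry $\Gamma_\tau(\Gamma_\tau^*\Gamma_\tau)^{-1/2}$ into $M$ square blocks, and let $V_i$ be the filter that multiplies $F_\tau$ by the $i$-th block. Equip $\Omega:=\{1,\ldots,M\}\times G$ with the uniform probability measure. Then
\[
\V f(i,x):=\sqrt M\,V_if(x)
\]
defines an isometry $\V:L^2(G)\to L^2(\Omega)$.

\begin{theorem}\label{thm:gauss}
For every $r\in\N$ there are $c_r,C_r>0$ with the following property. Let $\Phi:\C^r\to\R$ be $1$-Lipschitz, let $0<\eps\leq1/2$, and let
\[
M\geq C_r\,\eps^{-2}\big(\rho(G)+\log(1/\eps)\big).
\]
With probability at least $1-e^{-c_r\eps^2M}$, all orthonormal $f_1,\ldots,f_r\in L^2(G)$ satisfy
\[
\Big|\int_\Omega\Phi(\V f_1,\ldots,\V f_r)-\E\,\Phi(Z)\Big|\leq\eps,
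\]
where $Z$ is a standard Gaussian vector in $\C^r$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{remark}
For $\Phi(z)=|z|$, the theorem embeds $L^2(G)$ into $L^1(\Omega)$ with distortion $1+O(\eps)$, by a map that commutes with translations. For abelian groups, it replaces the fifth power of the logarithm in \cite{cn2022} by the first, in the complex model.

As in \cite{cn2022}, we expose the Fourier components of the input in order of decreasing size. Adding up the errors of the individual steps would cost a factor that grows with the number of scales, and this number is unbounded for infinite $G$. Instead, we slightly move each Gaussian vector as it is exposed. The resulting corrections are mutually orthogonal, so only their squares add up.
\end{remark}

\subsection{The optimal base of energy decay}

In the next theorem, $M/(\#G-1)$ is read as $0$ if $G$ is infinite.

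\begin{theorem}\label{thm:base}
There is an absolute constant $C$ such that, for $0<\eps\leq1/2$ and $M\geq C\eps^{-2}(\rho(G)+\log(1/\eps))$,
\begin{equation}\label{eq:upper}
\alpha(G,M)\leq1-\frac\pi4+\eps .
\end{equation}
Conversely, for all $G$ and $M$,
\begin{equation}\label{eq:lower}
\alpha(G,M)\geq\Big(1-\frac\pi4\Big)\Big(1-\frac{M}{\#G-1}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:base}.
\end{proof}

\begin{remark}
Since $1-\pi/4<0.215$ and $0.215^3<0.01$, a width of order $\rho(G)$ suffices to place $99\%$ of the energy of every input on the paths of length at most three.

The bound \eqref{eq:upper} does not depend on global averaging. Let $A'$ be any filter of norm one that fixes the constants. Then the filters $T_i(I-A'^*A')^{1/2}$ satisfy \eqref{eq:parseval} and \eqref{eq:decay} with $A'$ in place of $A$ and with $\alpha=\alpha(\Psi)$, because $\norm{A'h}\geq\norm{Ah}$ for all $h$.
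\end{remark}

Rapid decay need not come from a modulus that destroys the signal.

\begin{corollary}\label{cor:phase}
For $0<\eps<1/5$ there is $C(\eps)$ such that, for $M\geq C(\eps)\rho(G)$, some filter bank of width $M$ has base at most $1-\pi/4+\eps$ and satisfies
\[
\sum_{i=1}^M\big\lVert|T_if|-|T_ig|\big\rVert^2\geq\Big(1-\frac\pi4-\eps\Big)\min_{|\theta|=1}\norm{f-\theta g}^2
\]
for all $f,g\in L^2(G)$ with $Af=Ag=0$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:phase}.
\end{proof}

\begin{remark}
By \cite[Theorem 2.2]{xxx2024}, no finite complex Parseval frame in dimension at least two has a constant larger than $1-\pi/4$ in such an inequality. Stable phase retrieval in infinite dimensions is constructed by other means in \cite{cdff2022,fopt2022}. For cyclic groups, the measurements are coded diffraction patterns, for which recovery from logarithmically many masks is treated in \cite{huang2026}. Corollary \ref{cor:phase} gives stable phase retrieval over $\mathrm{SO}(3)$ from finitely many filters. It concerns the feature maps before averaging, and we make no claim that the outputs $S[p]f$ separate signals.
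\end{remark}

\section{Information retention in narrow networks}

\subsection{Abelian obstructions}

For an open subgroup $H\leq G$, let $\Lin(H)$ be the group of its linear characters, i.e., of continuous homomorphisms from $H$ to the unit circle. Set
\[
\beta(G):=\sup_{H\text{ open}}\frac{\log\#\Lin(H)}{[G:H]}\in[0,\infty].
\]

\begin{theorem}\label{thm:width}
There is an absolute constant $C$ such that, for all $M$ and all $G$ with $\beta(G)>0$,
\[
\alpha(G,M)\geq1-C\big(M/\beta(G)\big)^{3/10}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:width}.
\end{proof}

A base close to $1$ only says that one layer can fail to extract energy. The next theorem shows that any given number of layers can fail together.

\begin{theorem}\label{thm:depth}
For all $k,M,N\in\N$ and $\eps>0$ there is $n_0$ with the following property. If $G$ has an open subgroup $H$ of index $k$ with $\#\Lin(H)\geq n_0$, then for every filter bank of width $M$ there is $f\neq0$ with
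\[
W_N(f)\geq(1-\eps)\norm f^2 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:depth}. The argument also covers filter banks that change from layer to layer.
\end{proof}

\subsection{Finite groups and Lie groups}

\begin{corollary}\label{cor:finite}
Let $G_n$ be finite groups, and let $M_n\in\N$ with $M_n/\#G_n\to0$.
\begin{enumerate}
\item The rate $\rho$ is bounded on the class of nonabelian finite simple groups and symmetric groups. Hence there is an absolute constant $M_0$ with $\alpha(G,M_0)<0.215$ for all $G$ in this class. If the $G_n$ belong to it and $M_n\to\infty$, then $\alpha(G_n,M_n)\to1-\pi/4$.
\item If the $G_n$ are nilpotent, for instance abelian, then
\[
\alpha(G_n,M_n)\to\begin{cases}1&\text{if }M_n/\rho(G_n)\to0,\\ 1-\pi/4&\text{if }M_n/\rho(G_n)\to\infty.\end{cases}
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

\begin{theorem}\label{thm:lie}
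Let $G$ be a compact Lie group of positive dimension.
\begin{enumerate}
\item If the Lie algebra of $G$ is semisimple, then
\[
\lim_{M\to\infty}\alpha(G,M)=1-\pi/4 .
\]
In particular, a filter bank of finite width satisfies \eqref{eq:decay} with $\alpha=0.215$ on all of $L^2(G)$.
\item Otherwise, every filter bank of finite width satisfies $\sup_{\norm f=1}W_N(f)=1$ for all $N$. Moreover, for every positive null sequence $(a_N)$, the inputs with $W_N(f)=O(a_N)$ form a meager subset of $L^2(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lie}.
\end{proof}

\begin{remark}
In \cite{getter2025}, the base for nonabelian groups is slightly worse than for abelian ones. For the best filters of a given width, large simple and symmetric groups are in fact far better than large abelian groups. Note also that the second part of Theorem \ref{thm:lie} produces the slow decay found in \cite{fuhr2025} without any wavelet structure, from finiteness of the width alone.
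\end{remark}

\begin{remark}
Our filters are random and are not localized in space, we do not claim stability to deformations, and we have not optimized the constants. For an arbitrary group, the width needed for a base below a fixed number in $(1-\pi/4,1)$ lies between constant multiples of $\beta(G)$ and $\rho(G)$. We have not determined it for all groups. Nor do we know the order of $n_0$ in Theorem \ref{thm:depth}.
\end{remark}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

We use Talagrand's transportation inequality \cite{talagrand1996} in the dual form of Bobkov and G\"otze \cite{bg1999}. If $z$ is standard Gaussian in $\C^D$ and $\varphi:\C^D\to\R$ is Lipschitz, then
\begin{equation}\label{eq:BG}
\E\exp\Big(\min_{y}\big(\varphi(y)+|z-y|^2\big)-\E\varphi(z)\Big)\leq1 .
\end{equation}
(The usual statement is for bounded $\varphi$. The general case follows by truncation and Fatou's lemma.) We also need a net of orthonormal bases with few initial segments.

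\begin{lemma}\label{lem:net}
For $d\in\N$ and $0<\delta<1$ there is a finite set $\Ncal_d$ of ordered orthonormal bases of $\C^d$ with two properties.
\begin{enumerate}
\item For $1\leq k\leq d$, its members have at most $(48/\delta)^{8dk}$ distinct initial segments of length $k$.
\item For every orthonormal basis $(u_l)$ there is $(\tilde u_l)\in\Ncal_d$ with $\sum_{l\leq k}|u_l-\tilde u_l|^2\leq\delta^2k$ for all $k\leq d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta:=\delta/16$, $k_{-1}:=0$, and $k_j:=\min\{4^j,d\}$. We build a tree of orthonormal tuples, starting from the empty tuple and stopping at length $d$. The children of a tuple of length $k_{j-1}$ are a maximal $\eta2^j$-separated set of its orthonormal extensions to length $k_j$. The added vectors lie in a ball of radius $2^j$ in $\C^{d(k_j-k_{j-1})}$. By comparing volumes, the tree contains at most $(3/\eta)^{2dk_j}$ tuples of length $k_j$. Let $\Ncal_d$ be the set of leaves. The least $j$ with $k\leq k_j$ satisfies $4^j\leq4k$, which proves the first property.

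For the second, suppose that we have chosen $\tilde u_1,\ldots,\tilde u_k$ with $k=k_{j-1}$, and put $e_{j-1}^2:=\sum_{l\leq k}|u_l-\tilde u_l|^2$. Let $P$ project onto the orthogonal complement of the chosen vectors, and let $U$ be the matrix with columns $u_{k+1},\ldots,u_d$. Then
\[
|(I-P)U|^2=\sum_{l\leq k}|U^*(\tilde u_l-u_l)|^2\leq e_{j-1}^2 .
\]
Write $PU=U'Q$, where $U'$ is an isometry onto the range of $P$ and $0\preceq Q\preceq I$. Then
\begin{align*}
|U-U'|^2&=2\tr(I-Q)\leq2\tr(I-Q^2)\\
&=2|(I-P)U|^2\leq2e_{j-1}^2 .
\end{align*}
The first columns of $U'$ therefore give an extension with total error at most $\sqrt3\,e_{j-1}$, and some child has error $e_j\leq\sqrt3\,e_{j-1}+\eta2^j$. By induction, $e_j\leq8\eta2^j$. For arbitrary $k$ and the least $j$ with $k\leq k_j$, this gives $e_j^2\leq256\eta^2k=\delta^2k$.
\end{proof}

We turn to the theorem. All constants may depend on $r$. It suffices to prove the upper bound $\int\Phi(\V f_1,\ldots,\V f_r)\leq\E\Phi(Z)+O(\eps)$, since we may apply it to $\pm\Phi$ and rescale $\eps$. By density, we may assume that the $f_b$ are trigonometric polynomials. We treat $f=(f_1,\ldots,f_r)$ as a $\C^r$-valued function, on which operators act componentwise. Set
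\[
L:=\eps^2M,\qquad\delta:=\eps^2/(3\sqrt r).
\]
By hypothesis, $L$ exceeds a large multiple of $\rho(G)+\log(1/\delta)$. Note also that
\begin{equation}\label{eq:sum}
\sum_\tau e^{-(\rho(G)+t)d_\tau}\leq e^{-t},\qquad t\geq0 .
\end{equation}

\emph{Step 1: Gaussian filters.}
Define $\X$ on trigonometric polynomials like $\V$, but with $\Gamma_\tau/\sqrt{Md_\tau}$ in place of $\Gamma_\tau(\Gamma_\tau^*\Gamma_\tau)^{-1/2}$. For a unit vector $u$, the quantity $|\Gamma_\tau u|^2/(Md_\tau)$ is an average of $Md_\tau$ independent standard exponential variables. Apply Bernstein's inequality on a $1/4$-net of the sphere of size at most $81^{d_\tau}$. It shows that $\Gamma_\tau^*\Gamma_\tau/(Md_\tau)$ is within $\eps$ of $I$ in operator norm, except with probability $2\cdot81^{d_\tau}e^{-cLd_\tau}$. By \eqref{eq:sum}, outside an event of probability $e^{-cL/2}$ we thus have
\begin{equation}\label{eq:VX}
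\norm{\V h-\X h}\leq\eps\norm h
\end{equation}
for all trigonometric polynomials $h$.

\emph{Step 2: Encoding signals by words.}
A \emph{letter} is a tuple $a=(\tau,u,v,s)$ consisting of $\tau\in\widehat G$, unit vectors $u\in\C^{d_\tau}$ and $v=(v^1,\ldots,v^r)\in\C^{rd_\tau}$, and a number $s$ in the grid $\{\sqrt r\,e^{-\delta m}:m\in\N_0\}$. Let $f_a$ be the $\C^r$-valued function whose $b$-th component has the single Fourier coefficient $F_\tau=s\sqrt{d_\tau}\,u(v^b)^*$. Its Gram matrix $K_a:=\int f_af_a^*$ has trace $s^2d_\tau$. We have $\X f_a=J_a(\Gamma_\tau u)$, where for $z=(z_1,\ldots,z_M)\in\C^{Md_\tau}$,
\[
J_az(i,x):=s\sqrt{d_\tau}\,\big(\ip{\tau(x)z_i,v^b}\big)_{b\leq r}.
\]
Schur orthogonality and the unitary invariance of Gaussian vectors give three facts.
\begin{enumerate}
\item[(J1)] $\norm{J_az}^2=s^2|z|^2/M$.
\item[(J2)] The ranges of $J_a$ and $J_{a'}$ are orthogonal if $\tau\neq\tau'$, or if $\tau=\tau'$ and $v\perp v'$.
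\item[(J3)] If $z$ is standard Gaussian, then $J_az(i,x)$ is circular Gaussian with covariance $K_a$ for every $(i,x)$.
\end{enumerate}
Call a word $w=(a_1,\ldots,a_n)$, with $a_k=(\tau_k,u_k,v_k,s_k)$, \emph{admissible} if the following hold.
\begin{itemize}
\item $s_1\geq\cdots\geq s_n$.
\item For every $\tau$, the $u_k$ with $\tau_k=\tau$ form an initial segment of a member of $\Ncal_{d_\tau}$, and the corresponding $v_k$ form an initial segment of a member of $\Ncal_{rd_\tau}$.
\item $K_w:=\sum_kK_{a_k}\preceq I$.
\end{itemize}
Prefixes of admissible words are admissible. Since the $u_k$ belonging to the same $\tau$ are orthonormal, $f_w:=\sum_kf_{a_k}$ has Gram matrix $K_w$.

We claim that for every orthonormal tuple $f$ of trigonometric polynomials there is an admissible $w$ with
\begin{equation}\label{eq:approx}
\norm{f-f_w}=O(\eps^2),\qquad\tr(I-K_w)\leq4r\eps^2 .
\end{equation}
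Let $g:=(1-\eps^2)f$. For each $\tau$, place the $r$ Fourier coefficients of $g$ side by side. Take a singular value decomposition $\sum_l\sigma_lu_lv_l^*$ of this $d_\tau\times rd_\tau$ matrix, with $\sigma_l$ nonincreasing, and complete $(v_l)$ to an orthonormal basis. Lemma \ref{lem:net} and summation by parts give
\[
\sum_l\sigma_l^2|u_l-\tilde u_l|^2\leq\delta^2\sum_l\sigma_l^2,
\]
and likewise for the $v_l$. Replace $u_l$ by $\tilde u_l$, then $v_l$ by $\tilde v_l$, and then round each nonzero $\sigma_l/\sqrt{d_\tau}$ down to the grid. Each of these three operations changes the function by at most $\delta\norm g$. Sort the resulting letters by decreasing $s$, keeping their order within each $\tau$. The word $w$ obtained satisfies $\norm{f_w-g}\leq3\delta\sqrt r=\eps^2$. Hence $(1-2\eps^2)^2I\preceq K_w\preceq I$, and the claim follows.

\emph{Step 3: Counting words.}
With $s_0:=\sqrt r$, assign to the $k$-th letter of an admissible word the cost
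\[
\ell_k:=Ld_{\tau_k}+\log(s_{k-1}/s_k),
\]
and let $\ell(w):=\sum_k\ell_k$. Put $B:=(48/\delta)^{8(r+1)}$. Once all $\tau_k$ and $s_k$ are fixed, Lemma \ref{lem:net} leaves at most $\prod_kB^{d_{\tau_k}}$ choices for the vectors. The sum of $e^{-\ell(w)}$ over the admissible words of length $n$ is therefore at most
\[
\Big(\frac1{1-e^{-\delta}}\sum_\tau(Be^{-L})^{d_\tau}\Big)^n\leq e^{-nL/2},
\]
by \eqref{eq:sum}. Summing over $n\geq1$ gives
\begin{equation}\label{eq:kraft}
\sum_{w\neq\emptyset}e^{-\ell(w)}\leq2e^{-L/2}.
\end{equation}
Further, $s_k^2\log(s_{k-1}/s_k)\leq(s_{k-1}^2-s_k^2)/2$, so every admissible word satisfies
\begin{equation}\label{eq:cost}
\sum_ks_k^2\ell_k\leq L\tr K_w+r/2\leq2rL .
\end{equation}

\emph{Step 4: Correcting the Gaussian vectors.}
For admissible $w$, let $Z_w$ be an auxiliary circular Gaussian vector with covariance $I-K_w$. For $Y\in L^2(\Omega;\C^r)$, set
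\[
P_w(Y):=\int_\Omega\E_{Z_w}\Phi\big(Y(\omega)+Z_w\big)\,\mathrm d\omega .
\]
We define random functions $Y_w$ recursively, starting with $Y_\emptyset:=0$. Let $w'=(w,a)$ be admissible, with $a=(\tau,u,v,s)$. Put $z:=\Gamma_\tau u$ and $\varphi(y):=P_{w'}(Y_w+J_ay)$, which is Lipschitz in $y$. Let $y$ be the lexicographically first minimizer of
\begin{equation}\label{eq:min}
\varphi(y)+\frac{s^2}{\eps M}|z-y|^2,
\end{equation}
and set $Y_{w'}:=Y_w+J_ay$. We track the quantities
\begin{align*}
D_w&:=P_w(Y_w)+\eps^{-1}\norm{\X f_w-Y_w}^2,\\
q_{w'}&:=\eps Ms^{-2}(D_{w'}-D_w).
\end{align*}
Note that $D_\emptyset=\E\Phi(Z)$. By (J2), the new correction $J_a(z-y)$ is orthogonal to $\X f_w-Y_w$. By (J1), $D_{w'}-D_w$ is therefore the minimum of \eqref{eq:min} minus $P_w(Y_w)$. By (J3), $P_w(Y_w)$ is the standard Gaussian mean of $\varphi$.

For a fixed admissible word, the vectors $\Gamma_{\tau_k}u_k$ are independent and standard Gaussian, because the $u_k$ belonging to the same $\tau$ are orthonormal. The function $Y_w$ depends only on the vectors that belong to $w$. Conditionally on these, \eqref{eq:BG} applied to $\eps Ms^{-2}\varphi$ gives $\E e^{q_{w'}}\leq1$. Consequently, if $q_1,\ldots,q_n$ belong to the successive nonempty prefixes of an admissible word $w$, then $\E e^{q_1+\cdots+q_n}\leq1$. By Markov's inequality and \eqref{eq:kraft}, outside an event of probability $2e^{-L/2}$ we have
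\begin{equation}\label{eq:prefix}
q_1+\cdots+q_n\leq\ell_1+\cdots+\ell_n
\end{equation}
for all admissible words simultaneously.

\emph{Step 5: Conclusion.}
Assume \eqref{eq:VX} and \eqref{eq:prefix}, and let $w$ be as in \eqref{eq:approx}. The weights $s_k^2$ are nonincreasing, and \eqref{eq:prefix} holds for every prefix of $w$. Summation by parts and \eqref{eq:cost} yield
\[
D_w-D_\emptyset=\frac1{\eps M}\sum_ks_k^2q_k\leq\frac1{\eps M}\sum_ks_k^2\ell_k\leq2r\eps .
\]
Since $\Phi$ is $1$-Lipschitz and $t\leq t^2/\eps+\eps/4$,
\begin{align*}
\int_\Omega\Phi(\X f_w)&\leq P_w(Y_w)+\norm{\X f_w-Y_w}+\E|Z_w|\\
&\leq D_w+\eps/4+2\sqrt r\,\eps\leq\E\Phi(Z)+O(\eps).
\end{align*}
Finally, $\norm{\V f-\X f_w}\leq\norm{f-f_w}+\eps\norm{f_w}=O(\eps)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:base}}\label{app:base}

The filters $T_i:=V_i(I-A)$ satisfy \eqref{eq:parseval}. Apply Theorem \ref{thm:gauss} with $r=1$, $\Phi(z)=|z|$, and $\eps/2$. With positive probability, all unit vectors $f$ with $Af=0$ satisfy
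\[
\sum_i\norm{T_if}_1^2\geq\Big(\int_\Omega|\V f|\Big)^2\geq\Big(\frac{\sqrt\pi-\eps}2\Big)^2\geq\frac\pi4-\eps,
\]
where the first step is the Cauchy--Schwarz inequality. By \eqref{eq:base}, this proves \eqref{eq:upper}.

For \eqref{eq:lower}, let $\Psi$ be any filter bank of width $M$. Let $P$ project onto the span of the matrix coefficients of finitely many nontrivial $\tau$. Let $D$ be the rank of $P$, and let $f$ be a standard Gaussian vector in its range. The covariance $K_i(x,y)$ of the Gaussian field $T_if$ is the kernel of the positive contraction $T_iPT_i^*$. If $t_i$ is the trace of this operator, then $\sum_it_i=D$ and $\iint|K_i|^2\leq t_i$. By left invariance, $K_i(x,x)=t_i$.

For jointly circular standard Gaussian variables $Z,Z'$ with correlation $c$, we have the classical formula
\[
\E|Z||Z'|=\tfrac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;|c|^2\big).
\]
This power series in $|c|^2$ has nonnegative coefficients and equals $1$ at $|c|=1$. It is thus at most $\frac\pi4+(1-\frac\pi4)|c|^2$. Integrating over $x$ and $y$ gives
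\[
\E\norm{T_if}_1^2\leq\tfrac\pi4t_i+\big(1-\tfrac\pi4\big).
\]
By \eqref{eq:base}, $(1-\alpha(\Psi))D\leq\frac\pi4D+(1-\frac\pi4)M$. Take $D=\#G-1$ if $G$ is finite, and let $D\to\infty$ otherwise. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:phase}}\label{app:phase}

We have $\E(|Z_1|-|Z_2|)^2=2-\pi/2$. Choose $R=R(\eps)$ such that the Lipschitz function $\Phi(z):=\min\{(|z_1|-|z_2|)^2,R\}$ has Gaussian mean at least $2-\pi/2-\eps$. Apply Theorem \ref{thm:gauss} to a multiple of $\Phi$. If $C(\eps)$ is large, then with positive probability the filters $T_i=V_i(I-A)$ have the required base, and $\int(|\V f|-|\V g|)^2\geq2-\pi/2-2\eps$ for all orthonormal $f,g$. By homogeneity,
\begin{equation}\label{eq:orth}
\int_\Omega|\V f||\V g|\leq\Big(\frac\pi4+\eps\Big)\norm f\norm g\quad\text{if }f\perp g .
\end{equation}
The reduction to orthogonal pairs is taken from \cite{aafg2024,fopt2022}. Rotate $g$ so that $\ip{f,g}\geq0$, and set $f_t:=f-t(f+g)$ and $g_t:=g-t(f+g)$. The number $\ip{f_t,g_t}$ is real, and it is nonpositive at $t=1/2$. It thus vanishes for some $t\in[0,1/2]$. Pointwise,
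\begin{align*}
|\V f_t|^2-|\V g_t|^2&=(1-2t)\big(|\V f|^2-|\V g|^2\big),\\
|\V f_t|+|\V g_t|&\geq(1-2t)\big(|\V f|+|\V g|\big),
\end{align*}
so $\big||\V f_t|-|\V g_t|\big|\leq\big||\V f|-|\V g|\big|$. Now \eqref{eq:orth} gives
\[
\big\lVert|\V f|-|\V g|\big\rVert^2\geq\Big(1-\frac\pi4-\eps\Big)\big(\norm{f_t}^2+\norm{g_t}^2\big).
\]
The last factor equals $\norm{f_t-g_t}^2=\norm{f-g}^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:width}}\label{app:width}

\emph{Step 1: Reduction to an abelian group.}
Let $H$ be open of index $k$, with right cosets $Hg_1,\ldots,Hg_k$. Let $H'$ be the closure of its commutator subgroup, so that $\Lin(H)$ is the dual of the compact abelian group $H/H'$. To $F\in L^2(H/H';\C^k)$ we associate the function $f(hg_b):=\sqrt k\,F_b(hH')$ on $G$. This map is an isometry, it commutes with the componentwise modulus, and
\begin{equation}\label{eq:l1}
\norm f_1^2\leq\sum_b\norm{F_b}_1^2 .
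\end{equation}
For $\xi\in\Lin(H)$, the functions $F\in\xi\cdot\C^k$ correspond exactly to the $f$ with $f(hx)=\xi(h)f(x)$ for all $h\in H$. Every filter preserves this space, and $A$ vanishes on it if $\xi\neq1$. A filter bank of width $M$ therefore acts on $F$ as a Fourier multiplier
\begin{equation}\label{eq:symbol}
m:\Lin(H)\to\C^{Mk\times k},
\end{equation}
where $m(\xi)$ is a contraction, and an isometry if $\xi\neq1$. Let $\mu(\xi)$ denote the first column of $m(\xi)$.

\emph{Step 2: A cube on which $\mu$ is almost constant.}
This step is Szemer\'edi's cube lemma \cite{grs1990}. We may assume $\#\Lin(H)\geq3$. Let $B\subseteq\Lin(H)\setminus\{1\}$ be finite with $\#(BB^{-1})\leq n:=2\#B$. If $\Lin(H)$ is finite, we take all nontrivial characters. Otherwise $B$ can be taken arbitrarily large, because $\Lin(H)$ then contains either an element of infinite order or arbitrarily large finite subgroups.

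Let $j\in\N$ and $\eta:=(8/\pi^2)^{j/2}$, and suppose that
\begin{equation}\label{eq:cube}
\log\#B\geq C_0Mk\,j2^j .
\end{equation}
Put $\vartheta:=\frac14(\eta/3)^{2Mk}$. For a large absolute constant $C_0$, \eqref{eq:cube} implies $n\vartheta^{2^j}\geq3^j$. The unit ball of $\C^{Mk}$ has an $\eta$-net of size at most $(3/\eta)^{2Mk}$. So there is $c$ with $|c|\leq1$ such that $B_0:=\{\xi\in B:|\mu(\xi)-c|\leq\eta\}$ has at least $2n\vartheta$ elements.

Suppose that $l<j$, and that we have found $\xi_1,\ldots,\xi_l$ and $B_l\subseteq B$ with $\#B_l\geq2n\vartheta^{2^l}\geq2\cdot3^l$. We have
\[
\sum_{\xi\in BB^{-1}}\#(B_l\cap\xi^{-1}B_l)=(\#B_l)^2 .
\]
The characters $\prod_{i\leq l}\xi_i^{e_i}$ with $e_i\in\{0,\pm1\}$ contribute at most half of this sum. Hence there is $\xi_{l+1}$, not of this form, for which $B_{l+1}:=B_l\cap\xi_{l+1}^{-1}B_l$ has at least $(\#B_l)^2/(2n)\geq2n\vartheta^{2^{l+1}}$ elements. After $j$ steps, pick $\xi_0\in B_j$. The $2^j$ characters $\xi_0\prod_{l=1}^j\xi_l^{e_l}$ with $e_l\in\{0,1\}$ are distinct and lie in $B_0$.

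\emph{Step 3: The input.}
For unimodular $\theta_1,\ldots,\theta_j$, the function
\[
P:=2^{-j/2}\xi_0\prod_{l=1}^j(1+\theta_l\xi_l)
\]
has norm one and mean zero. If the $\theta_l$ are independent and uniform, then $\E|P(x)|=2^{-j/2}(4/\pi)^j=\eta$ for all $x$. Fix a choice with $\norm P_1\leq\eta$, and let $f$ correspond to $(P,0,\ldots,0)$. The multiplier $m$ maps this vector to within $L^2$-distance $\eta$ of $cP$. By \eqref{eq:l1}, $\sum_i\norm{T_if}_1^2\leq4\eta^2$. Thus \eqref{eq:cube} implies
\[
1-\alpha(G,M)\leq4(8/\pi^2)^j .
\]
Take the largest $j$ allowed by \eqref{eq:cube}. Since $\log_2(\pi^2/8)>3/10$, we obtain $1-\alpha(G,M)\leq C(Mk/\log\#B)^{3/10}$. If no $j$ is allowed, this is trivial for large $C$. Optimizing over $B$ and $H$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:depth}}\label{app:depth}

Let $\Lambda$ be a countable abelian group, written additively, with compact dual $\Lambda^*$. A \emph{network of depth $N$ over $\Lambda$} is a tuple $m=(m_1,\ldots,m_N)$ of maps $m_\ell:\Lambda\to\C^{k_\ell\times k_{\ell-1}}$ such that $m_\ell(\xi)$ is a contraction, and an isometry if $\xi\neq0$. Write $m_\ell(D)$ for the Fourier multiplier with symbol $m_\ell$. For $f\in L^2(\Lambda^*;\C^{k_0})$, set
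\[
U_0^mf:=f,\qquad U_\ell^mf:=|m_\ell(D)U_{\ell-1}^mf|,
\]
with the modulus taken componentwise. These maps are nonexpansive and positively homogeneous. Let $\kappa(m):=\sup_{\norm f=1}\norm{U_N^mf}$.

\emph{Step 1: Limits of networks.}
Call homomorphisms $\iota_\nu:\Lambda\to\Lambda_\nu$ \emph{asymptotically injective} if every nonzero element lies in only finitely many of their kernels. Given such $\iota_\nu$, let $m^\nu$ be networks over $\Lambda_\nu$ with the same depth and matrix sizes. Along a subsequence, $m^\nu\circ\iota_\nu$ converges pointwise, and the limit $m$ is a network over $\Lambda$. We claim that
\begin{equation}\label{eq:limit}
\kappa(m)\leq\sup_\nu\kappa(m^\nu).
\end{equation}
For continuous $h$ on $\Lambda^*$, let $h^\nu$ be its composition with the dual map $\Lambda_\nu^*\to\Lambda^*$. If $P$ is a trigonometric polynomial, then $\norm{P^\nu}=\norm P$ for large $\nu$. Write $g_\nu\rightsquigarrow g$ if for every $\eta>0$ there is a trigonometric polynomial $P$ with $\norm{g-P}\leq\eta$ and $\limsup\norm{g_\nu-P^\nu}\leq\eta$. This implies $\norm{g_\nu}\to\norm g$.

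The relation $\rightsquigarrow$ is preserved by the multipliers, since they are contractions and $\norm{m_\ell^\nu(D)P^\nu-(m_\ell(D)P)^\nu}\to0$. It is preserved by the modulus, since $|P^\nu|=|P|^\nu$ and $|P|$ is a uniform limit of trigonometric polynomials. Hence $\norm{U_N^{m^\nu}P^\nu}\to\norm{U_N^mP}$ for all $P$, which proves \eqref{eq:limit}.

\emph{Step 2: A limit that ignores one variable.}
Let $\Rcal$ be one of the rings $\Z$ or $\mathbb F_p[t]$, and put $t:=2$ in the first case. The Hales--Jewett theorem \cite{grs1990} states that, for a finite alphabet $\Sigma$, a given number of colors, and $n$ large enough, every coloring of $\Sigma^n$ contains a monochromatic combinatorial line. For finite $\Sigma\subseteq\Rcal$, pull back a finite coloring of $\Rcal$ by $w\mapsto\sum_iw_it^i$. We obtain a monochromatic set $x+y\Sigma$ with $y\neq0$, as in Gallai's theorem.

Now let $m$ be a network over $\Rcal$, let $\eta>0$, and let $F\subseteq\Rcal$ be finite with $0,1\in F$. Partition the range of $m$ into finitely many cells of diameter at most $\eta$. Color $x\neq0$ by the list of cells of $m(ax)$, $a\in F$, and give $0$ a color of its own. Let $\Pi$ be the product of the nonzero elements of $F$, and let
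\[
\Sigma:=\{b\Pi/a:a,b\in F,\ a\neq0\}.
\]
Take a monochromatic set $x+y\Sigma$ with $y\neq0$. It has at least two elements, so it avoids $0$. Define a homomorphism $\iota:\Rcal^2\to\Rcal$ by $\iota(a,b):=ax+by\Pi$. For $a,b\in F$ with $a\neq0$, we have $\iota(a,b)=a(x+yb\Pi/a)$. Thus $\iota(a,b)\neq0$, and $m(\iota(a,b))$ is within $\eta$ of $m(\iota(a,0))$. Also, $\iota(0,b)\neq0$ for $b\neq0$.

Let $F$ exhaust $\Rcal$ and let $\eta\to0$. Step 1 gives a network $m'$ over $\Rcal^2$ with
\begin{equation}\label{eq:lex}
\kappa(m')\leq\kappa(m),\qquad m'(a,b)=m'(a,0)\ \text{ for }a\neq0 .
\end{equation}

\emph{Step 3: Every network over $\Rcal$ has $\kappa=1$.}
We use induction on the depth, the case of depth $0$ being trivial. Let $m$ have depth $N+1$, and take $m'$ as in \eqref{eq:lex}. Define a network $m''$ of depth $N$ over $\Rcal$ by $m''_\ell(a):=m'_\ell(a,0)$ for $a\neq0$ and $m''_\ell(0):=0$.

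Let $0<\delta<1$. By induction, there is a unit vector $g$ with $\norm{U_N^{m''}g}^2\geq1-\delta^2$. Writing $A$ for the mean, we have for $\ell<N$,
\[
\norm{AU_\ell^{m''}g}^2=\norm{U_\ell^{m''}g}^2-\norm{U_{\ell+1}^{m''}g}^2\leq\delta^2 .
\]
The Haar measure of $\Rcal^*$ has no atoms, so there is $\phi\geq0$ on $\Rcal^*$ with $\norm\phi=1$ and $\int\phi\leq\delta$. By \eqref{eq:lex}, for all $h$ and $\ell\leq N$,
\[
m'_\ell(D)(h\otimes\phi)=(m''_\ell(D)h)\otimes\phi+m'_\ell(D)(Ah\otimes\phi).
\]
The last term has norm at most $\norm{Ah}$, and $|h\otimes\phi|=|h|\otimes\phi$. It follows layer by layer that $U_N^{m'}(g\otimes\phi)$ is within $N\delta$ of $u:=(U_N^{m''}g)\otimes\phi$. Since $\norm u\geq1-\delta$ and $\norm{Au}\leq\delta$, we have
\[
\norm{m'_{N+1}(D)u}\geq\norm{u-Au}\geq1-2\delta .
\]
Hence $\kappa(m)\geq\kappa(m')\geq1-(N+2)\delta$, and we let $\delta\to0$.

\emph{Step 4: Conclusion.}
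Suppose that the theorem fails for some $k,M,N,\eps$. In each counterexample, let the $\ell$-th layer be the direct sum of $M^{\ell-1}$ copies of the symbol \eqref{eq:symbol}. This gives networks $m^\nu$ over groups $\Lambda_\nu$ with $\#\Lambda_\nu\geq\nu$, all with $k_\ell=kM^\ell$, such that $\kappa(m^\nu)^2\leq1-\eps$.

If the elements of these groups have unbounded or infinite orders, there are asymptotically injective homomorphisms from $\Z$ into a sequence of the $\Lambda_\nu$, with repetitions allowed. Otherwise the groups have a common finite exponent. For some prime $p$, they then contain copies of $\mathbb F_p^n$ with $n$ arbitrarily large. Reduction modulo $t^n$ gives asymptotically injective homomorphisms from $\mathbb F_p[t]$. In both cases, Step 1 yields a network over $\Rcal$ with $\kappa<1$, contrary to Step 3. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:finite}}\label{app:finite}

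Let $\zeta(G):=\sum_\tau d_\tau^{-2}$. Since $e^{-d}\leq d^{-2}$, we have $\rho(G)\leq1+\log\zeta(G)$. Let $H$ be open of index $k$. By Frobenius reciprocity, each irreducible representation of $H$ occurs in at most $k$ members of $\widehat G$, none of which has smaller dimension. Hence
\begin{equation}\label{eq:zeta}
\rho(G)\leq1+\log\big(k\,\zeta(H)\big).
\end{equation}
Liebeck and Shalev \cite[Theorem 1.1]{ls2005} proved that, for every $s>1$, $\sum_\tau d_\tau^{-s}\to1$ along the nonabelian finite simple groups as their order tends to infinity. So $\zeta$ is bounded on this class. By \eqref{eq:zeta}, $\rho$ is bounded on it and on the symmetric groups. The first part now follows from Theorem \ref{thm:base}.

Let $G$ be finite and nilpotent. We count representations by a standard argument, cf. \cite{mw2004}. Every irreducible representation of dimension $k$ is induced from a linear character of a subgroup $H$ of index $k$. There is a chain $G=H_0>\cdots>H_s=H$ in which each $H_{i+1}$ is normal of prime index in $H_i$, and hence is the kernel of a linear character of $H_i$. The indices $k_i:=[G:H_i]$ can be chosen in at most $2^k$ ways, and $\sum_ik_i\leq2k$. Given the indices, the characters can be chosen in at most $\prod_ie^{\beta(G)k_i}$ ways. There are thus at most $2^ke^{2\beta(G)k}$ irreducible representations of dimension $k$, so that $\rho(G)\leq2\beta(G)+2$. The second part follows from Theorems \ref{thm:base} and \ref{thm:width}. \hfill$\square$

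\subsection{Proof of Theorem \ref{thm:lie}}\label{app:lie}

The identity component $H$ of $G$ is open. Suppose first that $H$ is semisimple of rank $l$. By Weyl's dimension formula, a representation whose highest weight has coordinates $n_1,\ldots,n_l$ in the fundamental weights has dimension at least $\prod_i(n_i+1)$. Hence $\zeta(H)\leq(\pi^2/6)^l$, and $\rho(G)<\infty$ by \eqref{eq:zeta}. Theorem \ref{thm:base} gives the first part.

Otherwise $H$ has a nontrivial torus as a quotient, so $\Lin(H)$ is infinite. Theorem \ref{thm:depth} gives $\sup_{\norm f=1}W_N(f)=1$ for all $N$. It remains to deduce generic slow decay, in the spirit of \cite{fuhr2025}.

Fix $N\in\N$, $g\in L^2(G)$, and $t>0$, and choose unit vectors $f_\nu$ with $W_{N+1}(f_\nu)\to1$. By \eqref{eq:energy}, $\norm{U[p]f_\nu}_1\to0$ whenever $1\leq|p|\leq N$. If $u,v_\nu\in L^2(G)$ and $\norm{v_\nu}_1\to0$, then
\[
\big\lVert|u+v_\nu|-|u|-|v_\nu|\big\rVert\leq2\norm{\min\{|u|,|v_\nu|\}}\to0
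\]
by dominated convergence. Induction on $|p|\leq N$ therefore shows that
\[
\norm{U[p](g+tf_\nu)-U[p]g-tU[p]f_\nu}\to0 .
\]
For $|p|=N$, both $U[p]g$ and $U[p]f_\nu$ are nonnegative. Hence $\liminf_\nu W_N(g+tf_\nu)\geq t^2$.

For $j\in\N$, consider the closed set of all $f$ with $W_N(f)\leq ja_N$ for every $N$. Choosing $N$ with $ja_N<t^2$, we see that it does not contain the closed ball of radius $t$ about $g$. As $g$ and $t$ were arbitrary, the set is nowhere dense. The union of these sets over $j$ is meager. \hfill$\square$

\end{document}
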